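# The Limits of Fairness in a Volatile Marketplace: A Threshold at the Harmonic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Chen, Ciocan and Mirrokni showed that a platform facing reflected Gaussian supply with concave variance secures a constant fraction of the offline proportional fairness by re-solving a static program. We determine how much inequality aversion such a guarantee can bear. We compare the expected $\alpha$-fair mean of the customers' utilities with its offline optimum and, as in their model, allow arbitrary correlation between goods. Proportional fairness is $\alpha=1$ and max-min fairness is $\alpha=\infty$.

We prove that a constant-factor guarantee exists if and only if $\alpha<2$. Below the threshold, re-solving achieves it. At and above the threshold no online policy does, even if it knows the law of the supply, and for $\alpha>2$ the loss is polynomial in the number $J$ of customers. For policies that do not know the law, we determine the best ratio up to absolute constants and a factor of three in the exponent, uniformly in $\alpha$ and $J$. For Wiener supply and $2<\alpha<\infty$, the worst-case ratio of re-solving has order exactly $J^{-(\alpha-2)/\alpha}$.

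## 1 Introduction

An advertising platform must divide a stream of perishable goods among its customers before it knows how much of each good will arrive. Bateni et al. [2018, 2022] model the arrival rates as reflected Gaussian processes. Their policy repeatedly solves the Eisenberg-Gale program as though current rates would last forever. When the variance of supply is concave in time, it attains 0.64 of the offline proportional fairness. This constant does not depend on the volatility, the correlations or the size of the market.

They present proportional fairness as a compromise between utilitarian efficiency and max-min fairness. A platform with an explicit equity mandate may want to move further toward max-min. We ask how far it can move before the constant-factor guarantee is lost.

**Fairness.** We use the $\alpha$-fair family [Atkinson, 1970, Mo and Walrand, 2000], in which larger $\alpha$ means greater aversion to inequality. At $\alpha=2$ the objective is the harmonic mean of the utilities.

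This value is a natural suspect, because a standard normal $Z$ has $\mathsf E|Z|^{1-\alpha}<\infty$ exactly when $\alpha<2$. But the divergence only shows that one cannot compete with a market whose supply equals its mean. A shortage also hurts the clairvoyant, and a platform that knows the law can anticipate a shortage that lasts. The difficulty is to turn the divergence into a gap between online and offline allocation, particularly at $\alpha=2$, where it is only logarithmic.

**Adversarial versus stochastic supply.** Against an adversary, no policy beats a ratio of order $1/J$ even for $\alpha=1$ [Banerjee et al., 2022]. If all customers have the same known value for the entire supply, the best ratio is still polynomially small for each $\alpha>1$. It is $J^{-1/2}$, up to lower-order factors, for $\alpha\ge2$ [Barman et al., 2022, Huang et al., 2025]. In a prophet-inequality model with $n$ sequentially revealed values, Dütting et al. [2026] show that the ex-post ratio is $1/n$ for every $\alpha>1$. At the other extreme, a fixed market with i.i.d. arrivals from a known finite distribution admits bounded regret for all $\alpha$ [Balseiro and Xia, 2022]. None of these results locates the threshold for Gaussian supply.

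The abstract of the conference version of Bateni et al. [2016] announces an extension of their guarantee, which we recall as being to $\alpha$-fairness. We have not seen that analysis and claim no priority for the guarantee when $\alpha<2$. Our focus is on the impossibility results.

### 1.1 Main Contributions

Our bounds involve an explicit quantity $D(J)$. It is bounded for each $\alpha<2$ and has order $\ln J$ for $\alpha=2$. For $\alpha>2$ it has order $J^\gamma$, where $\gamma=(\alpha-2)/(\alpha-1)$. All results concern expected fairness, in the worst case over markets with concave-variance reflected Gaussian supply.

1. **The threshold.** Re-optimization obtains an $\Omega(1/D(J))$ fraction of the offline optimum, which is a constant for $\alpha<2$ (Theorem 4). The best policy that knows the law obtains only $O(J^{-\gamma^2/(2+\gamma)})$ for fixed $\alpha>2$, and $O((\ln\ln J)^{-1/5})$ for $\alpha=2$ (Theorem 6).

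2. **The cost of having no forecast.** The best ratio of a policy that does not know the law lies between $c/D(J)$ and $C/D(J)^{1/3}$, for absolute constants $c,C$. For max-min fairness it is $O(J^{-2/3})$ (Theorem 5). This is worse than the $J^{-1/2}$ available against an adversary when total values are equal and known.

3. **A tight bound for Wiener supply.** For fixed $2<\alpha<\infty$, the worst-case ratio of re-optimization under Wiener supply is $\Theta(J^{-(\alpha-2)/\alpha})$. Independent Brownian motions attain this order (Theorem 4).

The main new tool is a family of *sentinel* customers. Outside a chosen event, some sentinels nearly starve, which makes fairness negligible for every allocation. Expected fairness is therefore decided on the chosen event. For $\alpha\ge2$ this lets us, in effect, condition the supply on a rare event, although the supply itself remains Gaussian.

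## 2 Model

A market has $I$ goods, at most $J$ customers and a horizon $[0,T]$. Customer $j$ has a positive budget and values a unit of good $i$ at $u_{ij}\ge0$, with at least one value positive. Her weight $w_j$ is her share of the total budget.

**Resource dynamics.** Good $i$ arrives at rate $\Lambda_{i,t}$ and cannot be stored. We use the class for which the 0.64 bound holds.

**Definition 1** (Bateni et al. [2018]). *The supply belongs to* rGP *if $\Lambda_{i,t}=|\bar\Lambda_{i,t}|$, where each $\bar\Lambda_i$ is a continuous Gaussian process with constant mean $\lambda_i>0$ and non-decreasing, concave variance $\sigma_{i,t}^2$.*

We speak of *Wiener supply* when $\bar\Lambda_{i,t}=\lambda_i+\sigma_iW_{i,t}$ for standard Brownian motions $W_i$, which may be correlated.

**Allocation policies.** A policy $\mathcal P$ chooses fractions $x_{ij,t}\ge0$ with $\sum_jx_{ij,t}\le1$, using the rates seen so far and an independent random seed. Customer $j$ earns
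$$U_j=\int_0^T\sum_iu_{ij}\Lambda_{i,t}x_{ij,t}\,dt .$$
A policy is *forecast-free* if its rule may depend on $(u,w,T)$ but not on the law of the supply.

We study allocations only. Every allocation is feasible in the original model at zero prices, and our impossibility results remain true if budgets must also be exhausted.

### 2.1 Fair Allocations

For $\alpha\in[0,\infty]$ let
$$F(U,w)=\Big(\sum_jw_jU_j^{1-\alpha}\Big)^{1/(1-\alpha)},$$
with the limits $\prod_jU_j^{w_j}$ at $\alpha=1$ and $\min_jU_j$ at $\alpha=\infty$. In $U$, this function is monotone, concave and homogeneous of degree one, hence superadditive. It is non-increasing in $\alpha$.

Write $\mathrm{FAIR}^{\mathcal P}=\mathsf E\,F(U,w)$. Let $\mathrm{FAIR}^*$ be the supremum over all policies, including those tailored to the law.

Put $q=\alpha-1$ and $\gamma=1-1/q$, with $1/q=0$ at $\alpha=\infty$. The letters $c,C$ denote positive absolute constants, which may change between lines. A subscript indicates dependence on a parameter.

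**Definition 2.** *$D(J)$ is the reciprocal of the equally weighted $\alpha$-fair mean of $(1/J,2/J,\dots,1)$.*

For $0<q<\infty$ we have $D(J)^q=J^{q-1}\sum_{k\le J}k^{-q}$. This gives the following bounds.

| Range | Size of $D(J)$ |
|---|---|
| $\alpha\le3/2$ | at most $4$ |
| $1<\alpha<2$ | at most $(1-q)^{-1/q}$, its limit as $J\to\infty$ |
| $\alpha=2$ | $1+\frac12+\dots+\frac1J$ |
| $2<\alpha\le\infty$ | between $J^\gamma$ and $C_\alpha J^\gamma$ |

Always $1\le D(J)\le J$. If $V$ is uniform on $(0,1)$, then $1/D(J)$ is the $\alpha$-fair mean of the random variable $\lceil JV\rceil/J$. It follows that
$$D(L)\ge(L/J)\,D(J)\qquad\text{for }L\le J.\tag{1}$$

## 3 Benchmark: The Offline Problem

For a supply vector $S$, let
$$g(S)=\max_x F\Big(\big(\textstyle\sum_iu_{ij}S_ix_{ij}\big)_j,\;w\Big),$$
where $x$ ranges over feasible fractions. The function $g$ is monotone and homogeneous. It is also concave, as one sees by using the variables $S_ix_{ij}$.

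The offline optimum is $\mathrm{OFF}=\mathsf E\,g(\int_0^T\Lambda_t\,dt)$. Put $m_i=\lambda_i+\sigma_{i,T}$, so that $\mathsf E\Lambda_{i,t}\le m_i$. Jensen's inequality gives
$$\mathrm{FAIR}^*\le\mathrm{OFF}\le T\,g(m).\tag{2}$$

Fix an allocation $\bar x$ that is optimal for $m$, and put
$$\bar v_j=\sum_iu_{ij}m_i\bar x_{ij},\qquad v_j(t)=\sum_iu_{ij}\Lambda_{i,t}\bar x_{ij}.$$

**Lemma 3.** *Let the supply be in* rGP *and let $t\ge T/2$.*

1. *$\mathsf P(\Lambda_{i,t}\le ym_i)\le Cy$ for $y>0$. For Wiener supply and times $t_1<\dots<t_r$ in $[T/2,T]$ spaced $T/(2r)$ apart, $\mathsf P(\max_k\Lambda_{i,t_k}\le ym_i)\le C_ry^r$.*
2. *If $\alpha\ge3/2$ and $0<\epsilon<1$, then $g(\Lambda_t)\ge c\,\epsilon^3g(m)/D(J)$ with probability at least $1-2\epsilon$.*
3. *For every $\alpha$, $\mathsf E\,g(\Lambda_t)\ge c\,g(m)/D(J)$.*

*Proof.* For Part 1, treat the first claim as the case $r=1$. We may assume $y\le1/2$ and $\sigma:=\sigma_{i,T}>0$. By concavity, the variance at $t_1$ lies in $[\sigma^2/2,\sigma^2]$. In the Wiener case the later increments are independent, with variance $\sigma^2/(2r)$.

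Put $\mu=\lambda_i/\sigma$, so that $\lambda_i-ym_i\ge\sigma(\mu-1)/2$. On the cube $[-ym_i,ym_i]^r$, the density of $(\bar\Lambda_{i,t_k})_k$ is at most $C_r\sigma^{-r}e^{-(\mu-1)_+^2/8}$. The cube has volume $(2y\sigma)^r(1+\mu)^r$. The product is at most $C_ry^r$, uniformly in $\mu$.

For Parts 2 and 3, discard customers with $\bar v_j=0$, who can occur only if $\alpha<1$. The ratio $v_j(t)/\bar v_j$ is a fixed convex combination of the ratios $\Lambda_{i,t}/m_i$. If it is at most $y$, then terms carrying half the weight are at most $2y$. By Part 1 and Markov's inequality, this has probability at most $Ky$ for an absolute constant $K$. Hence $\xi_j=Kv_j(t)/\bar v_j$ stochastically dominates the uniform variable $V$. Moreover,
$$g(\Lambda_t)\ge F(v(t),w)\ge K^{-1}g(m)\,F(\xi,\nu),$$
where $\nu$ is the probability vector proportional to $w_j\bar v_j^{1-\alpha}$. At $\alpha=\infty$ the weights are irrelevant.

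With probability at least $1-\epsilon$, every $\xi_j$ exceeds $\epsilon/J$. This proves Part 2 for $\alpha=\infty$. For finite $\alpha$, the inequality $\max(V,\epsilon/J)\ge\epsilon\lceil JV\rceil/(2J)$ gives
$$\mathsf E\sum_j\nu_j\max(\xi_j,\epsilon/J)^{-q}\le(2D(J)/\epsilon)^q .$$
By Markov's inequality, $F(\xi,\nu)\ge\epsilon^{1+1/q}/(2D(J))$ with probability at least $1-2\epsilon$. Part 2 follows because $q\ge1/2$.

For $\alpha\ge3/2$, Part 3 follows by taking $\epsilon=1/4$. For smaller $\alpha$ we have $F(\xi,\nu)\ge(\sum_j\nu_j\xi_j^{-1/2})^{-2}$, whose mean is at least $1/4$ by Jensen's inequality. ∎

## 4 Re-Optimization Policy for the Online Problem

The policy $\mathrm{re}$ uses, at each time $t$, a measurably chosen allocation that attains $g(\Lambda_t)$. It is forecast-free. At $\alpha=1$ it is the allocation rule of Bateni et al. [2018], since their policy keeps the remaining budgets proportional to the initial ones.

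**Theorem 4.**

1. *For every $\alpha$ and every* rGP *market, $\mathrm{FAIR}^{\mathrm{re}}\ge c\,\mathrm{OFF}/D(J)$.*
2. *For $2<\alpha<\infty$ and Wiener supply, $\mathrm{FAIR}^{\mathrm{re}}\ge c_\alpha J^{-(\alpha-2)/\alpha}\,\mathrm{OFF}$.*
3. *For $2<\alpha<\infty$ and every $J$, some market with independent Wiener supplies has $\mathrm{FAIR}^{\mathrm{re}}\le C_\alpha J^{-(\alpha-2)/\alpha}\,\mathrm{FAIR}^*$.*

Part 1 follows the approach of Ciocan and Farias [2012] and Bateni et al., who compare the instantaneous program with one that has deterministic supply. Combining first-order optimality with Hölder's inequality, as we do in Part 2, resembles the analysis of Huang et al. [2025].

### 4.1 Performance Analysis

*Proof of Part 1.* Superadditivity gives $F(U,w)\ge\int_{T/2}^Tg(\Lambda_t)\,dt$. Now apply Lemma 3 and (2). ∎

*Proof of Part 2.* Normalize $T=1$ and $g(m)=1$, and let $r=\lfloor q\rfloor+1$. Fix $s\in[\frac12,\frac12+\frac1{2r}]$ and put $t_k=s+\frac{k-1}{2r}$ for $1\le k\le r$. Since $r>q$, Lemma 3 gives
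$$\mathsf E\Big(\sum_k\Lambda_{i,t_k}/m_i\Big)^{-q}\le C_\alpha.\tag{3}$$

Let $a_j(t)$ be customer $j$'s utility rate under $\mathrm{re}$, which is almost surely positive. The rates $v(t)$ are also feasible at time $t$, so first-order optimality gives
$$\sum_jw_jv_j(t)a_j(t)^{-\alpha}\le\sum_jw_ja_j(t)^{-q}=g(\Lambda_t)^{-q}.$$
Put $\hat a_j=\sum_ka_j(t_k)$ and $\hat v_j=\sum_kv_j(t_k)$. Summing over $k$ gives $\sum_jw_j\hat v_j\hat a_j^{-\alpha}\le\sum_kg(\Lambda_{t_k})^{-q}$. Hölder's inequality then yields
$$\sum_jw_j\hat a_j^{-q}\le\Big(\sum_kg(\Lambda_{t_k})^{-q}\Big)^{q/\alpha}\Big(\sum_jw_j\hat v_j^{-q}\Big)^{1/\alpha}.$$

By Lemma 3 with $\epsilon=1/(8r)$, the first sum on the right is at most $C_\alpha D(J)^q$ with probability at least $3/4$. By (3) and convexity, the second has mean at most $C_\alpha\sum_jw_j\bar v_j^{-q}=C_\alpha$. Thus, with probability at least $1/2$,
$$F(\hat a,w)\ge c_\alpha D(J)^{-q/\alpha}\ge c_\alpha J^{-(\alpha-2)/\alpha}.$$
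Integrate over $s$, and use superadditivity and (2). ∎

*Proof of Part 3.* Take $T=1$, equal budgets, and $J$ goods with independent rates $|1/J+W_{i,t}|$. Let $u_{jj}=1$, and let $u_{ij}=J^{-2}$ for $i\ne j$. Giving each customer her own good yields expected fairness at least $c_\alpha$, by (3) and Jensen's inequality.

Under $\mathrm{re}$, each customer $k$ holds part of some good $i$ at time $t$. Optimality requires $u_{ik}a_k(t)^{-\alpha}\ge u_{ij}a_j(t)^{-\alpha}$ for every $j$, so $a_k(t)\le J^{2/\alpha}a_j(t)$. Choosing $j$ to minimize $\Lambda_{j,t}$ gives
$$\max_ka_k(t)\le J^{2/\alpha}\Big(\min_j\Lambda_{j,t}+J^{-2}\sum_i\Lambda_{i,t}\Big).$$
The bracket has mean at most $C/J$. Finally, $F(U,w)\le\int_0^1\max_ka_k(t)\,dt$. ∎

## 5 Limits on All Online Policies

We now show that changing the policy does not move the threshold. The markets in both theorems have equal budgets and at most $J$ customers.

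**Theorem 5.** *For every $\alpha$, every $J$ and every forecast-free policy $\mathcal P$, some* rGP *market has*
$$\mathrm{FAIR}^{\mathcal P}\le C\,D(J)^{-1/3}\,\mathrm{FAIR}^*.$$
*For $\alpha=\infty$, the factor can be replaced by $CJ^{-2/3}$.*

**Theorem 6.** *For every $\alpha\in[2,\infty]$ and $J\ge3$, some* rGP *market has*
$$\frac{\mathrm{FAIR}^*}{\mathrm{OFF}}\le\begin{cases}C_\alpha\,J^{-\gamma^2/(2+\gamma)}&\text{if }\alpha>2,\\[2pt] C\,(\ln\ln J)^{-1/5}&\text{if }\alpha=2.\end{cases}$$

Together with Theorem 4, this proves that **a constant fraction of the offline optimum can be guaranteed on rGP if and only if $\alpha<2$**, whether or not the platform knows the law.

### 5.1 Two-Phase Markets

Assume $\alpha\ge3/2$. With equal budgets, ratios are unchanged if we replace $F$ by
$$G(U)=\Big(\sum_jU_j^{-q}\Big)^{-1/q},$$
which is the minimum when $q=\infty$. We use $G$ throughout this section. It is at most each coordinate, and for two groups of customers
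$$\tfrac14\min\{G(U),G(U')\}\le G(U,U')\le\min\{G(U),G(U')\}.\tag{4}$$
It is also 1-Lipschitz in the $\ell_1$ norm. For finite $q$ this holds because its partial derivatives are $(G/U_j)^{q+1}\le1$.

In a *two-phase market*, $T=2$ and good $i$ is described by a pair $(A_i,B_i)$ of standard normals. All these variables are jointly Gaussian, and each $B_i$ either equals $A_i$ or is independent of $A_i$. The rate is $|A_i|$ on $[0,1]$ and $|B_i|$ on $(1,2]$. Our upper bounds use only one property of a policy:

> (∗) Its average first-phase allocation is a function of $(A_i)_i$ and the seed. For a forecast-free policy, this function does not depend on how the $B_i$ are specified.

**Reduction to rGP.** Let $\omega_t$ equal $0$ on $[0,1]$, rise linearly to $\pi/2$ on $[1,1+\epsilon]$, and stay there. Put
$$\bar\Lambda_{i,t}=\epsilon+A_i\cos\omega_t+B_i\sin\omega_t$$
when $B_i$ is independent of $A_i$, and $\bar\Lambda_{i,t}=\epsilon+A_i$ otherwise. This process is continuous, with mean $\epsilon$ and variance 1, so the supply is in rGP. Every policy for it satisfies (∗).

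Its rate differs from the two-phase rate by at most $\epsilon(2+|A_i|+|B_i|)$ in $L^1[0,2]$. By the Lipschitz property, $\mathsf EG$ changes by $O(\epsilon)$ for a fixed market, uniformly over all allocation paths, including clairvoyant ones. It therefore suffices to prove our bounds for two-phase markets under (∗), and then take $\epsilon$ small.

**Polar coordinates.** For independent standard normals $Z_1,Z_2$, put
$$X(\theta)=Z_2\cos\pi\theta-Z_1\sin\pi\theta .$$
Then $X(\theta)$ and $X(\theta+\frac12)$ are independent standard normals. Writing $\langle x\rangle=|\sin\pi x|$, we have
$$|X(\theta)|=R\,\langle\Phi-\theta\rangle,$$
where $R=(Z_1^2+Z_2^2)^{1/2}$, and $\Phi$ is uniform on $\mathbb R/\mathbb Z$ and independent of $R$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We use
$$2\|x\|\le\langle x\rangle\le\pi\|x\|,\qquad\langle x\rangle+\langle x-\tfrac12\rangle\ge1 .$$

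### 5.2 Sentinels

A customer who values only the good $(X(\theta),X(\theta))$ starves when $\Phi$ is close to $\theta$. We place such customers around the circle, leaving $n$ small windows empty. Hard instances for prophet inequalities usually make a rare event matter by attaching a huge value to it (see, e.g., Immorlica et al. [2020]). Gaussian tails prevent that, so we suppress the value outside the event instead.

**Lemma 7.** *Let $M,n\ge1$ be integers and let $0<\eta\le1/8$. There are at most $16Mn$ pairs $(\theta_s,\beta_s)$, with $\beta_s>0$, such that*
$$h_\tau(\varphi)=G\Big(\big(\beta_s(\langle\varphi-\theta_s\rangle+\tau)\big)_s\Big)$$
*has the following properties.*

1. *If $\|n\varphi\|\le\eta$, then $h_0(\varphi)\ge1$.*
2. *If $0\le\tau\le\eta/(nM)$, then $\mathsf E\big[h_\tau(\Phi)\,\mathbf 1\{\|n\Phi\|\ge2\eta\}\big]\le Cn^{1/q}/D(M)$.*

*Proof.* Let $\Theta$ consist of the numbers $z=\pm(k/(8M))^2$, for $1\le k\le8M$, that satisfy $\|z\|\ge2\eta$. For each $z\in\Theta$ and $j\in\{0,\dots,n-1\}$, include the pair
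$$\theta=\frac{j+z}{n},\qquad\beta=(16Mn)^{1/q}\,\frac{n}{\|z\|}.$$

If $\|n\varphi\|\le\eta$, then $n\|\varphi-\theta\|\ge\|n\varphi-z\|\ge\|z\|/2$. Every coordinate is thus at least $(16Mn)^{1/q}$, which proves Part 1.

Now let $d=\|n\varphi\|\ge2\eta$. By symmetry we may assume $\varphi=(j+d)/n$. The interval $(\sqrt d,\sqrt d+\frac18]$ contains $M$ multiples of $1/(8M)$. Let $z_1<\dots<z_M$ be their squares. They lie in $(d,\frac34)$. Hence $\|z_k\|\ge\min(d,\frac14)\ge2\eta$, so $z_k\in\Theta$, and also $\|z_k\|\ge z_k/3$.

We have $z_k-d\le2\sqrt{z_k}\cdot k/(8M)$. For $\theta=(j+z_k)/n$ it follows that
$$n\big(\langle\varphi-\theta\rangle+\tau\big)\le\pi(z_k-d)+\frac\eta M\le2\sqrt{z_k}\,\frac kM .$$
The corresponding coordinate is at most $6(16Mn)^{1/q}d^{-1/2}k/M$. Keep only these $M$ coordinates, and use $G((k/M)_{k\le M})=M^{-1/q}/D(M)$. This gives
$$h_\tau(\varphi)\le\frac{6(16n)^{1/q}}{D(M)\sqrt d}.$$
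Part 2 follows because $\|n\Phi\|$ is uniform on $[0,\frac12]$ and $1/q\le2$. ∎

The next lemma attaches sentinels to a given two-phase market, which we call the *core*. The core's variables are jointly Gaussian with $Z_1,Z_2$, and $G_{\rm core}$ denotes $G$ evaluated on its customers.

**Lemma 8.** *Let $b>0$, let $0<\eta\le1/8$ and let $L\ge1$ be an integer. One can add at most $16L$ customers, each with a private good of the form $(X(\theta),X(\theta))$, so that the following hold.*

1. *Every allocation satisfies $\mathsf EG\le\mathsf E\big[G_{\rm core}\mathbf 1\{\|\Phi\|<2\eta\}\big]+Cb/D(L)$.*
2. *If the new customers receive their goods, then $G\ge\frac14\min(G_{\rm core},b)$ whenever $\|\Phi\|\le\eta$ and $R\ge1$.*

*Proof.* Apply Lemma 7 with $n=1$ and $M=L$. Sentinel $s$ values the good $(X(\theta_s),X(\theta_s))$ at $b\beta_s/2$. She values nothing else, and nobody else values her good. On the sentinels, $G$ is at most $bR\,h_0(\Phi)$, with equality when they receive their goods. Both claims now follow from (4) and Lemma 7. ∎

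The error term can be made arbitrarily small precisely when $D$ is unbounded, that is, when $\alpha\ge2$.

### 5.3 Forecast-Free Policies: Proof of Theorem 5

We hide one needy customer among many who look identical. This device is familiar from adversarial lower bounds [Banerjee et al., 2022, Barman et al., 2022].

A *block at $\theta$* has $n$ customers, a parameter $\ell\le1$ and a hidden index $\kappa$. Write $X=X(\theta)$ and $X'=X(\theta+\frac12)$. The block has the following goods.

| Good | Supply | Value |
|---|---|---|
| private good of $j\ne\kappa$ | $(X,X')$ | $1$, to $j$ only |
| private good of $\kappa$ | $(X,X)$ | $1$, to $\kappa$ only |
| shared good | $(X',X)$ | $\ell$, to everyone in the block |

The index $\kappa$ is part of the law. A policy that knows the law can give the shared good to $\kappa$ and the private goods to their owners. This *informed allocation* yields
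$$U_j\ge R\quad(j\ne\kappa),\qquad U_\kappa\ge R\big(\ell+2\langle\Phi-\theta\rangle\big).\tag{5}$$

Now draw $\kappa$ uniformly at random. By (∗), a forecast-free policy gives $\kappa$ an expected share of at most $1/n$ of the shared good in the first phase. Even if she receives all of it in the second phase,
$$\mathsf E[U_\kappa\mid R,\Phi]\le R\big(3\langle\Phi-\theta\rangle+\ell/n\big).\tag{6}$$
An upper bound on the average over hidden indices holds for some fixed choice of them. The lower bounds derived from (5) hold for every choice.

**General $\alpha$.** We may assume $D(J)\ge512$, since otherwise the claim is trivial. Then $\alpha>3/2$ and $J\ge512$. Take one block at $0$ as the core, and apply Lemma 8, with
$$n=\lfloor D(J)^{1/3}\rfloor,\qquad\ell=b=n^{-1/q},\qquad\eta=\ell/n,\qquad L=\lfloor J/32\rfloor .$$
There are at most $n+16L\le J$ customers.

By (5), the informed allocation has $G_{\rm core}\ge R(2n)^{-1/q}\ge R\ell/4$. Hence $\mathrm{FAIR}^*\ge c\eta\ell$. By (6), the forecast-free policy obtains at most $C\eta^2+C\ell/D(L)$. Using (1), the ratio is at most
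$$C\Big(\frac1n+\frac{n^{1+1/q}}{D(J)}\Big).$$
If $q\ge1$, then $n^{1+1/q}\le n^2$. If $\frac12<q<1$, then $D(J)\le(1-q)^{-2}$, so $n^{1/q-1}\le(1-q)^{-4(1-q)/3}\le2$. In both cases the ratio is at most $CD(J)^{-1/3}$.

**Max-min fairness.** For an integer $N\ge8$, put
$$n=N^2,\qquad\ell=b=1,\qquad\eta=1/N,\qquad L=N^3 .$$
The core consists of $N$ disjoint blocks with independent hidden indices, placed at $-2\eta+4\eta k/N$ for $1\le k\le N$. Apply Lemma 8.

By (5), $\mathrm{FAIR}^*\ge c\eta$. Whenever $\|\Phi\|<2\eta$, some block lies within $4/N^2$ of $\Phi$. Applying (6) to that block shows that the policy obtains at most $C\eta/N^2+C/L$. The ratio is therefore at most $C/N^2$, and there are at most $17N^3$ customers. Take $N=\lfloor(J/17)^{1/3}\rfloor$, and absorb small $J$ into the constant. ∎

### 5.4 Policies That Know the Law: Proof of Theorem 6

The needy customer must now be chosen by the supply itself. Let $Y(\cdot)$ be an independent copy of $X(\cdot)$, with polar coordinates $(R',\Psi)$. Take $n\ge8$ *regular* customers.

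- Customer $j$ has the private good $(X(0),Y(j/n))$, which she values at 1.
- All regular customers value the shared good $(X(\frac12),X(0))$ at $\ell\le1$.

Rank these customers by increasing $\|\Psi-j/n\|$, and let $\kappa$ be the first. The customer of rank $k$ is at distance at least $(k-1)/(2n)$, so her private good is worth at least $R'(k-1)/n$.

Every first-phase supply, including those added below, is a function of $(Z_1,Z_2)$. The index $\kappa$ is uniform and independent of $(Z_1,Z_2,R',\|n\Psi\|)$ and the seed. If $x_\kappa$ is her first-phase share of the shared good, then
$$U_\kappa\le2R\langle\Phi\rangle+\pi R'\|n\Psi\|/n+R\ell x_\kappa .$$
By (∗), every policy therefore satisfies
$$\mathsf E\big[U_\kappa\;\big|\;\Phi,\|n\Psi\|\big]\le C\Big(\|\Phi\|+\frac{\|n\Psi\|+\ell}{n}\Big).\tag{7}$$

Let $\mathcal E$ be the event that $\|\Phi\|\le\eta$ and $R,R'\ge1$, where $\eta\le1/8$ is chosen below. It has probability at least $c\eta$. On $\mathcal E$, the first-phase supply of the shared good is at least $1/2$. In the offline allocations below, private goods go to their owners.

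**The case $\alpha>2$.** Take the regular customers as the core, with $\ell=1$. Apply Lemma 8 with
$$\eta=1/n,\qquad b=n^{-1+\gamma/2},\qquad L=\big\lceil n^{(2+\gamma)/(2\gamma)}\big\rceil .$$

On $\mathcal E$, the clairvoyant splits the shared good equally among the first $\lceil\sqrt n\rceil$ customers in the ranking. The customer of rank $k$ then has utility at least $\max(k,\sqrt n)/(8n)$. For $1<q<\infty$,
$$\sum_k\max(k,\sqrt n)^{-q}\le C_\alpha n^{(1-q)/2},$$
so $G_{\rm core}\ge c_\alpha b$. The same conclusion is immediate for $q=\infty$. Hence $\mathrm{OFF}\ge c_\alpha\eta b$.

By (7), $\mathrm{FAIR}^*\le C\eta/n+Cb/D(L)$. Since $D(L)\ge L^\gamma\ge n^{1+\gamma/2}$, the ratio is at most $C_\alpha n^{-\gamma/2}$. There are at most $17L$ customers, so we can take $n$ of order $J^{2\gamma/(2+\gamma)}$. This gives the claim, with small $J$ absorbed into the constant.

**The case $\alpha=2$.** Here $\gamma=0$, and the preceding argument gives nothing. We use two layers of sentinels. The outer layer selects the event that $X(0)$ nearly vanishes. The inner layer selects the event that one regular customer is much poorer than the rest, and its first-phase supplies do not reveal who she is.

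Put $\ell=1/n$ and $M=\lceil e^{n^4}\rceil$, so that $D(M)\ge n^4$. Apply Lemma 7 with $M$, $n$ and window parameter $1/n$. For each pair $(\theta_s,\beta_s)$, add an inner sentinel with the private good $(X(0),Y(\theta_s))$, which she values at $\beta_s$. The regular customers and the inner sentinels form the core. Apply Lemma 8 to this core, with
$$b=1,\qquad\eta=\frac1{7n^2M},\qquad L=\big\lceil e^{n^3/\eta}\big\rceil .$$

*Offline value.* Suppose that $\mathcal E$ holds and $\|n\Psi\|\le1/n$. This has probability at least $c\eta/n$. By Lemma 7, $G\ge1$ on the inner sentinels. Give the shared good to $\kappa$. The regular customer of rank $k$ then has utility at least $k/(2n)$, so $G\ge c/(n\ln n)$ on the regular customers. By (4) and Lemma 8,
$$\mathrm{OFF}\ge\frac{c\,\eta}{n^2\ln n}.$$

*Online value.* Condition on $\Phi$ with $\|\Phi\|<2\eta$. Then $\tau:=\langle\Phi\rangle\le1/(n^2M)$. On the inner sentinels, $G$ is at most $\max(R,R')\,h_\tau(\Psi)$. We split $\mathsf E[G_{\rm core}\mid\Phi]$ into two parts.

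- The event $\|n\Psi\|\ge2/n$ contributes at most $Cn/D(M)\le Cn^{-3}$, by Lemma 7.
- The complementary event has probability $4/n$. On it, (7) bounds the conditional mean of $G_{\rm core}$ by $Cn^{-2}$.

Since $D(L)\ge n^3/\eta$, Lemma 8 gives
$$\mathrm{FAIR}^*\le C\eta n^{-3}+C/D(L)\le C\eta n^{-3}.$$

The ratio is thus at most $C(\ln n)/n$. The number of customers is at most $n+16Mn+16L\le\exp\exp(2n^4)$. Taking $n=\lfloor(\frac12\ln\ln J)^{1/4}\rfloor$ proves the claim for large $J$, and the constant covers the remaining $J$. ∎

### 5.5 Discussion

1. *Simple supply suffices.* The hard supplies have constant variance. They are driven by two normal variables in Theorem 5 and by four in Theorem 6. Bounding the number of random factors therefore does not move the threshold.

2. *The role of rare events.* Sentinels exploit the fact that fairness is computed first and then averaged, as in the original model. For $2<\alpha<\infty$, forecast-free policies also fail without them. Take $\ell=n^{-1/(q-1)}$ and $N=\lceil n/\ell\rceil$ two-phase blocks at the points $k/N$. By (5), the informed allocation has
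$$(G/R)^{-q}\le Nn+2\sum_{k\ge0}(\ell+4k/N)^{-q}\le C_\alpha Nn .$$
By (6), a forecast-free policy has $\mathsf E[G\mid R,\Phi]\le CR/N$, averaged over the hidden indices. Since $N\ge n^{1/\gamma}$, the ratio is at most $C_\alpha n^{-\gamma}$ for almost every $(R,\Phi)$.

3. *What remains open.* The threshold is exact, but the general rates above it are not. For max-min fairness, the best forecast-free ratio lies between orders $J^{-1}$ and $J^{-2/3}$. At $\alpha=2$ it lies between orders $(\ln J)^{-1}$ and $(\ln J)^{-1/3}$, and the gap is wider when the law is known. Theorems 5 and 6 use correlated goods, and we do not know whether the same threshold holds for the best policy when goods are independent.

## References

A. B. Atkinson. On the measurement of inequality. *Journal of Economic Theory*, 2(3):244–263, 1970.

S. R. Balseiro and S. Xia. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447, 2022.

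S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin. Online Nash social welfare maximization with predictions. In *SODA*, 2022. arXiv:2008.03564.

S. Barman, A. Khan, and A. Maiti. Universal and tight online algorithms for generalized-mean welfare. In *AAAI*, 2022. arXiv:2109.00874.

M. Bateni, Y. Chen, D. F. Ciocan, and V. Mirrokni. Fair resource allocation in a volatile marketplace. Abstract in *EC*, page 819, 2016. Short version in the *NIPS Workshop on Challenges and Opportunities for AI in Financial Services*, 2018. Journal version in *Operations Research*, 70(1):288–308, 2022.

D. F. Ciocan and V. Farias. Model predictive control for dynamic resource allocation. *Mathematics of Operations Research*, 37(3):501–525, 2012.

P. Dütting, M. Feldman, and M. Molina. Fair prophets. arXiv:2609.21826, 2026.

Z. Huang, C. S. Lee, X. Shu, and Z. Wang. The long arm of Nashian allocation in online $p$-mean welfare maximization. arXiv:2504.13430, 2025.

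N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. arXiv:2001.10600, 2020.

J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5):556–567, 2000.
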